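# Resilient Consensus without Overestimation: Exact Exponential Thresholds for Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In resilient multi-agent reinforcement learning, filtering Byzantine messages can yield a model whose prediction at some state exceeds that of every cooperative agent. The projection-based method of Figura, Lin, Liu, and Gupta was proposed to prevent this on $(2H+1)$-robust networks, where $H$ bounds the number of Byzantine agents. We determine exactly how much redundancy is needed to keep all predictions in the cooperative range. For linear models with $d$ features, $(d+1)H+1$ agents are known to suffice. We prove that if the estimate must depend continuously on the agents' parameters, the threshold is $2^dH+1$. We also characterize the directed networks that admit such a continuous consensus iteration. The required robustness is $(2^{d-1}+1)H+1$. Finally, for arbitrary nonlinear models on an $m$-dimensional state space, an estimate of bounded curvature can be guaranteed if and only if there are at least $3\cdot2^{m-1}H+1$ agents.

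## 1. Introduction

In consensus-based multi-agent reinforcement learning (MARL), each agent fits a critic and a reward model to its private rewards and merges the parameters with those of its neighbors (Zhang et al., 2018). When some neighbors are Byzantine, the merging step must filter their messages.

Figura et al. (2021) observed that filtering each coordinate separately can produce a model that *overestimates*: its prediction at some state is larger than every cooperative agent's reward there. The classical remedy is Byzantine vector consensus, which needs redundancy proportional to the number $d$ of features. They proposed instead to filter along the current feature vector, aiming to avoid both overestimation and any dependence on $d$.

Continuity is a third desirable property. The merged parameters are noisy, and two-timescale analyses of actor-critic methods assume that the limit of the critic is Lipschitz in the policy parameters. Averaging, clipping, and symmetric trimming are all continuous. This leads us to ask:

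> *How large and how well connected must a network be for the cooperative agents to merge their models continuously, without ever leaving the range of their own predictions?*

We answer this question exactly. With 20 features and one Byzantine agent, a discontinuous rule needs 22 agents, whereas a continuous rule needs 1,048,577.

### 1.1 Relevant Work

Wu et al. (2021) analyze coordinate-wise trimming for temporal-difference learning, and Ye et al. (2024) develop the projection-based method further. Hairi et al. (2024) show that the exact team average cannot generally be recovered when agents are Byzantine. Lee and Panagou (2026) recover it when only links are attacked. Gaucher et al. (2025) obtain dimension-free conditions by bounding a mean squared error instead of confining the estimate to a range.

For scalars, resilient iterative consensus is governed by network robustness (LeBlanc et al., 2013), and Vaidya et al. (2012) give the exact graph condition. For vectors, selecting a point in the convex hull of the cooperative inputs is possible exactly when $N\ge(d+1)H+1$ (Vaidya and Garg, 2013). Vaidya (2014) gives a necessary graph condition and a different sufficient one, which holds on $((d+1)H+1)$-robust networks. Later algorithms use centerpoints (Abbas et al., 2020). None of these results requires continuity.

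Our sufficiency proofs use *finiteness principles* from the theory of Lipschitz selection and Whitney extension (Brudnyi and Shvartsman, 2001; Fefferman et al., 2016; Fefferman and Shvartsman, 2018). The numbers $2^d$ and $3\cdot2^{m-1}$ appear there, and Shvartsman showed that they are sharp for those problems. The binary-tree examples in Theorems 1(c) and 3(b) are self-contained constructions in the spirit of his. We know of no earlier use of this theory in Byzantine consensus.

### 1.2 Contributions

We prove three exact results.

1. Continuous aggregation that stays in the cooperative range is possible if and only if $N\ge 2^dH+1$ (Theorem 1). The lower bound comes from a doubling effect: on a hyperplane, a continuous rule is forced to tolerate twice as many faults.
2. A directed network admits a continuous consensus iteration of this kind if and only if it remains $(2^{d-1}H+1)$-robust after deleting any set of at most $H$ agents (Theorem 2). Sufficiency is proved by a new radial projection algorithm.
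3. With unrestricted function approximation, an estimate of bounded curvature can be guaranteed if and only if $N\ge3\cdot2^{m-1}H+1$ (Theorem 3). This threshold does not depend on the number of parameters.

The third result needs a sharp finiteness principle for inequalities, which we prove in Proposition 1. The best earlier finiteness number that we know for this problem is $2^{m+1}$ (Jiang et al., 2022).

### 1.3 Paper Organization

Section 2 defines the problem. Section 3 presents two algorithms, and Section 4 states the thresholds. Appendix A contains the proofs, and Appendix B states the three published theorems that we use.

## 2. Background

### 2.1 Networked Estimation

Agents $\mathcal N=\{1,\dots,N\}$ communicate on a fixed directed graph $\mathcal G$. At most $H$ of them are Byzantine, where $1\le H<N$. A Byzantine agent may send arbitrary, different messages to different neighbors.

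Agent $i$ holds a vector $x^i\in\mathbb R^d$ that represents its reward model or critic $s\mapsto\phi(s)^Tx^i$ on a state set $\mathcal S$. Norms are Euclidean, and the distance between input tuples $X,Y$ is $\max_i\|x^i-y^i\|$.

**Definition 1** (LeBlanc et al., 2013). A set of nodes is *$\zeta$-reachable* if one of its members has at least $\zeta$ in-neighbors outside it. A graph is *$\zeta$-robust* if, among any two disjoint nonempty sets of nodes, at least one is $\zeta$-reachable.

Our positive results hold for all features. The lower bounds for linear models already hold for the affine model, whose case $d=2$ is used in the motivating example of Figura et al.

**Assumption 1.** The features are $\phi(s)=(s,1)$, with $s\in\mathcal S\subseteq[-1,1]^{d-1}$.

### 2.2 Overestimation

In the projection-based method, each agent takes a local stochastic gradient step and proposes its resulting prediction at the current state. It discards up to $H$ extreme proposals on each side of its own. It then moves along $\phi(s_t)$ until its prediction equals the average of the rest. This protects the current state, but it does not protect the others.

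**Example 1.** Take the complete graph on five agents, which is 3-robust, with $H=1$ and uniform weights. Let $\phi(s)=(s,1)$, with $s_t$ independent and uniform on $\{-1,0,1\}$. Two agents receive reward $s$, two receive reward $-s$, and all four start from zero. The Byzantine agent always makes the largest proposal. The step sizes $\alpha_t\in(0,1]$ satisfy $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

All cooperative rewards vanish at $s=0$. Nevertheless, with probability one, either the estimates are unbounded or their average at $s=0$ has limit superior at least $1/108$. The calculation is in Appendix A.1.

### 2.3 Range-preserving Updates

Overestimation alone can be avoided by predicting a very negative value, so we bound the estimate on both sides.

**Definition 2.** Let $U$ map inputs $X=(x^j)_j$ to $\mathbb R^d$, and let $J$ index the untrusted inputs. The map is *range-preserving* if

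$$\min_{j\notin B}\phi(s)^Tx^j\le\phi(s)^TU(X)\le\max_{j\notin B}\phi(s)^Tx^j\tag{1}$$

for all $X$, all $s\in\mathcal S$, and all $B\subseteq J$ with $|B|\le H$. It is *hull-preserving* if $U(X)\in\operatorname{conv}\{x^j:j\notin B\}$ for all such $X$ and $B$.

A hull-preserving map is range-preserving for every choice of features. We use the definition in two settings.

An *aggregation rule* has $N$ inputs, all untrusted. Lower bounds for these rules apply to every deterministic protocol, whatever its graph or memory. Indeed, a Byzantine agent may follow the protocol on a false input. Hence the map from the inputs to the common final estimate, when everyone follows the protocol, must satisfy (1).

A *consensus iteration* updates each $x^i_t$ by a map of $x_t^i$ and the vectors just received. The map may depend on $i$, $t$, and $\mathcal G$, and only the agent's own vector is trusted. The iteration *reaches consensus* if $\|x_t^i-x_t^j\|\to0$ for all cooperative $i,j$, under every initialization and every attack.

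## 3. Algorithms

### 3.1 Radial Projection Consensus with Linear Approximation

Put $K=2^{d-1}H+1$. Theorem 1(a) below provides a Lipschitz hull-preserving rule $A_0$ for $K$ points in $\mathbb R^{d-1}$. For $d=1$ this rule is trivial. We apply $A_0$ inside an axis-parallel hyperplane of $\mathbb R^d$ by ignoring the constant coordinate.

An agent trusts its own vector, so it can safely pull received vectors toward itself until they lie in one hyperplane. This saves one dimension, and therefore a factor of two.

> **Algorithm 1: Radial projection consensus** (agent $i$, with $n_i\ge K$ in-neighbors)
>
> 1. Receive $x^j$ from each in-neighbor $j$ and set $z^j=x^j-x^i$.
> 2. For each $u\in\{\pm e_1,\dots,\pm e_d\}$ and each set $T$ of $K$ in-neighbors, let $g=\min_{j\in T}u^Tz^j$ and $M=\max_{j\in T}\|z^j\|$. If $g\le0$, set $p_{u,T}=0$. Otherwise set
> $$y^j=\frac{g\,z^j}{u^Tz^j}\quad(j\in T),\qquad p_{u,T}=\frac gM\,A_0\big((y^j)_{j\in T}\big).$$
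> 3. Update $x^i\leftarrow x^i+w_i\sum_{u,T}p_{u,T}$, where $w_i=1\big/\big(4d\binom{n_i}{K}\big)$.

The points $y^j$ lie in the hyperplane $u^Ty=g$. The factor $g/M$ keeps the update continuous as $g\downarrow0$. Averaging over subsets of neighbors follows Vaidya (2014).

### 3.2 Aggregation with Nonlinear Approximation

We now let the states range over $\mathbb R^m$ and place no restriction on the architecture. The *curvature* $\kappa(f)$ of a differentiable function is the Lipschitz constant of $\nabla f$. The cooperative models $f^i$ have a known curvature bound, normalized to 1.

> **Algorithm 2: Smoothest estimate in the trimmed range**
>
> 1. Replace every reported function that violates $\kappa(f^i)\le1$ by zero.
> 2. Sort the predictions at each state as $f_{(1)}(s)\le\dots\le f_{(N)}(s)$.
> 3. Return a function $f$ of least curvature such that
> $$f_{(H+1)}(s)\le f(s)\le f_{(N-H)}(s)\quad\text{for all }s.\tag{2}$$

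Condition (2) is exactly (1), with the functions $f^i$ in place of linear predictions. On a complete graph with $N>3H$, Byzantine agreement (Pease et al., 1980) gives all cooperative agents the same reports.

## 4. Threshold Results

### 4.1 Linear Approximation

Let $E_l=\operatorname{span}(e_1,\dots,e_l)$, with $E_0=\{0\}$. The following lemma is the source of the exponential growth.

**Lemma 1 (Doubling).** Let Assumption 1 hold with $\mathcal S=[-1,1]^{d-1}$, and let $U$ be continuous and range-preserving. Fix $0\le l\le d$, inputs $x^j\in E_l$, a vector $a\in E_l$, and $b\in\mathbb R$. If $l=d$, assume that $a$ is a feature vector. Suppose that $a^Tx^j=b$ for all $j$ outside a set $B\subseteq J$ with $|B|\le2^{d-l}H$. Then $a^TU(X)=b$.

**Theorem 1.**

(a) If $N\ge2^dH+1$, there is a hull-preserving aggregation rule whose Lipschitz constant depends only on $d$.

(b) If $N\le2^dH$ and Assumption 1 holds with $\mathcal S=[-1,1]^{d-1}$, no range-preserving aggregation rule is continuous.

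(c) Let $N\le2^dH$ and $0<q\le1$. Let Assumption 1 hold with any $\mathcal S$ that contains the $2^{d-1}$ states $(\pm q^{d-1},\dots,\pm q)$. Every aggregation rule that satisfies (1), even up to an additive error $q^d/2$, has Lipschitz constant at least $1/(d\,2^dq)$.

**Proof Sketch.** Any $2^d$ candidate Byzantine sets miss a common agent, which verifies the hypothesis of the Lipschitz selection theorem. Part (b) is Lemma 1 with $l=0$. Part (c) arranges the agents on the leaves of a binary tree and averages the forced predictions.

On a fixed finite state set, continuity by itself is not the obstacle. Part (c) shows that below the threshold, the sensitivity of every rule becomes unbounded as a grid of states is refined.

Theorem 1 also has a geometric reading. Every $N$-point set in $\mathbb R^d$ has a point of Tukey depth $\lceil N/(d+1)\rceil$. The largest depth that a *continuous* choice can guarantee is $\lceil N/2^d\rceil$.

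We next characterize the networks.

**Theorem 2.** Let Assumption 1 hold with $\mathcal S=[-1,1]^{d-1}$. The following statements are equivalent.

(i) Some consensus iteration with continuous, range-preserving updates reaches consensus on $\mathcal G$.

(ii) For every $B\subseteq\mathcal N$ with $|B|\le H$, the graph induced on $\mathcal N\setminus B$ is $(2^{d-1}H+1)$-robust.

Under (ii), the updates of Algorithm 1 are Lipschitz and hull-preserving. The cooperative vectors converge geometrically to a common point in the convex hull of their initial values.

**Proof Sketch.** By Lemma 1, an agent whose inputs lie on the line $E_1$ cannot move unless more than $2^{d-1}H$ neighbors disagree with it. Conversely, Algorithm 1 makes progress whenever more than $2^{d-1}H$ cooperative neighbors lie on one side of the agent in some coordinate.

**Corollary 1.** Statement (i) holds on every $\zeta$-robust network if and only if
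$$\zeta\ge(2^{d-1}+1)H+1.$$

For $d=1$ this is the condition $\zeta\ge2H+1$ assumed by Figura et al.

### 4.2 Nonlinear Approximation

Put $W=3\cdot2^{m-1}$. Shvartsman's theorem (Theorem 5 in Appendix B) reduces smooth *interpolation* to sets of $W$ points. Condition (2) consists of *inequalities*. The next lemma passes from one to the other without increasing the number of constraints.

**Lemma 2 (Tightening).** Let $\psi_1,\dots,\psi_k$ be affine functionals on a convex set $\mathcal C$. Suppose that any $k-1$ of the inequalities $\psi_i\le0$ have a common solution in $\mathcal C$, but all $k$ do not. Then any $k-1$ of the equations $\psi_i=0$ have a common solution in $\mathcal C$.

**Proposition 1.** There is a constant $C_m$ with the following property. Consider finitely many constraints of the form $f(s)\le b$ or $f(s)\ge b$, with $s\in\mathbb R^m$. If every subfamily of at most $W$ constraints has a solution with $\kappa(f)\le1$, then the whole family has a solution with $\kappa(f)\le C_m$.

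**Theorem 3.**

(a) If $N\ge3\cdot2^{m-1}H+1$, Algorithm 2 always returns a function of curvature at most $C_m$.

(b) If $N\le3\cdot2^{m-1}H$, then for every $C$ there are reports of curvature at most 1 and a set of $3\cdot2^{m-1}$ states on which (2) forces $\kappa(f)>C$.

**Proof Sketch.** Each inequality in (2) is violated by at most $H$ reports, so Proposition 1 gives (a). For (b), we construct values at $W$ states that are easy to interpolate when any one is omitted, but not otherwise.

**Remark 1.** All our lower bounds use (1) or (2) only where the cooperative predictions coincide. They therefore persist if the estimate may leave the cooperative range by any fixed multiple of its width.

**Remark 2.** Smoothness is essential in Theorem 3. The pointwise median satisfies (2) with $2H+1$ agents, but it is generally not differentiable.

## 5. Conclusion

We determined the exact network size and graph condition for continuous resilient consensus that keeps all predictions in the cooperative range. We also determined the exact network size for smooth nonlinear estimates. All three thresholds are exponential in the relevant dimension. A method that works on all $(2H+1)$-robust networks must therefore relax range preservation or leave the class of continuous consensus iterations.

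Our results concern the merging of estimates, and we make no claim about the convergence of the actor. The rule $A_0$ comes from an existence theorem, so Algorithm 1 establishes the threshold but is not an efficient procedure.

## Appendix A. Proofs of Theoretical Results

### A.1 Example 1

Agents with the same reward keep identical parameters, so there are two pairs. If their proposals are $p\ge p'$, their new predictions are $(2p+p')/3$ and $(p+p')/2$. Thus the difference is divided by 6, and the mean rises by $(p-p')/12$.

Let $y_t$ be the proposal of the pair with reward $s$ minus that of the other pair. Let $\mu_t$ and $c_t$ be the average slope and intercept. Then
$$c_{t+1}=c_t-\alpha_t(c_t+s_t\mu_t)+\frac{|y_t|}{12\|\phi(s_t)\|^2}.\tag{3}$$

If $s_{t-1}=s_t=1$, then $y_t=(1-2\alpha_t)y_{t-1}/6+4\alpha_t$, so $|y_{t-1}|+|y_t|\ge4\alpha_t$. The series $\sum_t\alpha_t(\mathbf 1[s_{t-1}=s_t=1]-1/9)$ converges almost surely, as one sees by separating even and odd $t$. Hence
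$$\sum_{t\le T}|y_t|\ge\frac29\sum_{t\le T}\alpha_t-O(1).$$

On the event that the estimates are bounded, the martingale $\sum_t\alpha_ts_t\mu_t$ converges almost surely. Summing (3) and using $\|\phi\|^2\le2$ gives $\sum_{t\le T}\alpha_tc_t\ge\frac1{108}\sum_{t\le T}\alpha_t-O(1)$. Therefore $\limsup_t c_t\ge1/108$. ∎

### A.2 Linear Approximation

**Proof (Lemma 1).** We use downward induction on $l$. The case $l=d$ follows from (1).

Let $l<d$. Split $B$ into disjoint sets $B_+$ and $B_-$, each of size at most $2^{d-l-1}H$. For $\varepsilon>0$, define inputs in $E_{l+1}$ by
$$x^j_\varepsilon=x^j\pm\varepsilon(a^Tx^j-b)e_{l+1}\quad(j\in B_\pm),\qquad x^j_\varepsilon=x^j\quad(j\notin B).$$
Direct substitution gives
$$(e_{l+1}+\varepsilon a)^Tx^j_\varepsilon=\varepsilon b\quad(j\notin B_+),\qquad(e_{l+1}-\varepsilon a)^Tx^j_\varepsilon=-\varepsilon b\quad(j\notin B_-).$$

When $l+1=d$, both vectors $e_d\pm\varepsilon a$ are feature vectors for small $\varepsilon$. By the induction hypothesis, $U(X_\varepsilon)$ satisfies both equations. Subtracting them gives $a^TU(X_\varepsilon)=b$. Let $\varepsilon\to0$ and use continuity. ∎

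**Proof (Theorem 1).** (a) Fix $\delta>0$. On the pairs $(X,B)$ with $X\in(\mathbb R^d)^N$ and $|B|\le H$, use the metric
$$\rho\big((X,B),(Y,B')\big)=\max_i\|x^i-y^i\|+\delta\,\mathbf 1[B\ne B'].$$
Put $F(X,B)=\operatorname{conv}\{x^i:i\notin B\}$.

Given at most $2^d$ pairs, some agent $i$ lies outside all their sets $B$, because $N>2^dH$. The map $(X,B)\mapsto x^i$ is a 1-Lipschitz selection of $F$ on these pairs. Theorem 4 gives an $L_d$-Lipschitz selection $\sigma_\delta$ on the whole space.

The map $A_\delta(X)=\sigma_\delta(X,\emptyset)$ is $L_d$-Lipschitz. Its value lies in $F(X,\emptyset)$ and within $L_d\delta$ of every $F(X,B)$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly as $\delta\to0$. The limit is the required rule.

(b) Apply Lemma 1 with $l=0$, $a=0$, $b=1$, and $B=\mathcal N$. Its conclusion is $0=1$.

(c) Split the agents into groups of size at most $H$, possibly empty, indexed by $\nu\in\{\pm1\}^d$. For sign vectors $\nu,\omega$, let $I_l(\nu,\omega)=1$ if they agree in all coordinates before $l$, and $I_l(\nu,\omega)=0$ otherwise. If they first differ in coordinate $k$, then
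$$-\sum_l2^{l-1}\nu_l\omega_l\,I_l(\nu,\omega)=2^{k-1}-\sum_{l<k}2^{l-1}=1.\tag{4}$$

Let $X(\omega)$ give each agent in group $\nu$ the vector with coordinates $-\nu_l2^{l-1}q^lI_l(\nu,\omega)$. By (4), the functional $x\mapsto\sum_l\omega_lq^{-l}x_l$ equals 1 on every input outside group $\omega$. Multiplied by $\omega_dq^d$, this functional is the prediction at one of the listed states. Thus the rule $A$ satisfies
$$\sum_l\omega_lq^{-l}A_l(X(\omega))\ge\tfrac12.$$

Let $L$ be the Lipschitz constant of $A$. Flipping $\omega_l$ changes only input coordinates beyond $l$, and moves each input by at most $2^dq^{l+1}$. Hence the average of $\omega_lA_l(X(\omega))$ over $\omega$ is at most $2^{d-1}Lq^{l+1}$. Averaging the last display gives $\frac12\le d\,2^{d-1}Lq$. ∎

**Proof (Theorem 2).** *Necessity.* Suppose (ii) fails. Then there are a set $B$ with $|B|\le H$ and disjoint nonempty sets $Z_1,Z_2\subseteq\mathcal N\setminus B$ such that each member of $Z_k$ has at most $2^{d-1}H$ in-neighbors outside $Z_k\cup B$.

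Let the agents in $B$ be Byzantine, and let them send each recipient its own current vector. Initialize $Z_2$ at $e_1$ and all other cooperative agents at 0.

An update with inputs in $E_1$ has its output in $E_1$. This follows from Lemma 1 with $a=e_l$, $b=0$, and no exceptional inputs, for each $l\ge2$. Now apply Lemma 1 with $l=1$ and $a=e_1$. It shows that an agent does not move if at most $2^{d-1}H$ received vectors differ from its own. By induction on time, $Z_1$ stays at 0 and $Z_2$ stays at $e_1$.

*Sufficiency.* Assume (ii). A singleton and its complement show that $n_i\ge K$, since $K\ge2$. Thus Algorithm 1 is well defined.

Each $y^j$ lies on the segment $[0,z^j]$, and $g/M\le1$. Since $A_0$ is hull-preserving,
$$x^i+p_{u,T}\in\operatorname{conv}\big(\{x^i\}\cup\{x^j:j\in T\setminus B\}\big)\qquad\text{whenever }|B|\le H.$$
The updated vector is the convex combination
$$\tfrac12x^i+w_i\sum_{u,T}(x^i+p_{u,T}),\tag{5}$$
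so the update is hull-preserving. When $g>0$, we also have $\|p_{u,T}\|\le g$ and $u^Tp_{u,T}=g^2/M$.

To check the Lipschitz property, regard $p_{u,T}$ as a function of $(z^j)_{j\in T}$ on the open convex set $\{g>0\}$. The local Lipschitz constants of $y^j$ and $g/M$ are at most $3M/g$ and $2/M$, respectively. The output of $A_0$ has norm at most $M$. By the product rule, the local Lipschitz constant of $p_{u,T}$ is bounded in terms of $d$ alone. Since $\|p_{u,T}\|\le g$, its extension by zero is globally Lipschitz.

It remains to prove convergence. The convex hulls of the cooperative vectors are nested. At time $t$, choose a coordinate $k$ whose cooperative range $[a,b]$ has the largest length $\Delta$, and assume $\Delta>0$. From then on, cooperative vectors are at most $\sqrt d\,\Delta$ apart.

Let $w=\min_iw_i$, $\varepsilon_0=1/2$, and $\varepsilon_{n+1}=w\varepsilon_n^2/(4\sqrt d)$. Define disjoint sets of cooperative agents
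$$P_n=\{i:(x^i_{t+n})_k<a+\varepsilon_n\Delta\},\qquad Q_n=\{i:(x^i_{t+n})_k>b-\varepsilon_n\Delta\}.$$
Every point in the combination (5) has $k$-th coordinate at least $a$. This has two consequences.

- If $(x^i_{t+n})_k\ge a+\varepsilon_n\Delta/2$, the weight $1/2$ on $x^i$ gives $i\notin P_{n+1}$. In particular, $P_{n+1}\subseteq P_n$.
- Otherwise, suppose $i$ has a set $T$ of $K$ cooperative in-neighbors outside $P_n$. For $u=e_k$ we have $g\ge\varepsilon_n\Delta/2$, so $u^Tp_{u,T}\ge\varepsilon_n^2\Delta/(4\sqrt d)$. Again $i\notin P_{n+1}$.

The same reasoning applies to $Q_n$. By (ii), $|P_n|+|Q_n|$ strictly decreases while both sets are nonempty. Thus $P_N$ or $Q_N$ is empty, and the range of coordinate $k$ shrinks by at least $\varepsilon_N\Delta$.

The sum of the $d$ coordinate ranges therefore contracts by a factor of at most $1-\varepsilon_N/d$ every $N$ steps. The nested hulls shrink geometrically to one point. ∎

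**Proof (Corollary 1).** Deleting at most $H$ nodes from a $(K+H)$-robust graph leaves a $K$-robust graph. This proves sufficiency.

For necessity, put $\zeta=K+H-1$. Take two cliques $P,Q$ of size $2\zeta$ and a set $B$ of $H$ nodes linked in both directions to all other nodes. Let each member of $P$ receive from exactly $K-1$ members of $Q$, and vice versa. After $B$ is deleted, neither $P$ nor $Q$ is $K$-reachable, so (ii) fails.

We claim that the full graph is $\zeta$-robust. Suppose that disjoint nonempty sets $Z_1,Z_2$ both fail to be $\zeta$-reachable. If $Z_k$ meets $P\cup B$, it contains more than half of $P$. Hence at most one of the two sets meets $P\cup B$, and likewise for $Q\cup B$. It follows that one of them is contained in $P$. Its members have at least $K-1+H=\zeta$ in-neighbors outside it, a contradiction. ∎

### A.3 Nonlinear Approximation

**Proof (Lemma 2).** For each $j$, choose $f_j\in\mathcal C$ satisfying all inequalities except the $j$-th. Any element with this property has $\psi_j>0$.

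Process $i=1,\dots,k$ in turn. At stage $i$, replace every $f_j$ with $j\ne i$ by the point of the segment $[f_j,f_i]$ at which $\psi_i=0$. This point exists because $\psi_i(f_j)\le0<\psi_i(f_i)$.

For $h\notin\{i,j\}$, both endpoints satisfy $\psi_h\le0$, with equality if $h<i$. The new $f_j$ inherits these properties. After stage $k$, we have $\psi_i(f_j)=0$ for all $i\ne j$. ∎

**Proof (Proposition 1).** Let $C'\ge1$ be the constant of Theorem 5. We show by induction that any $k$ of the constraints have a solution of curvature at most $(C')^k$. For $k\le W$ this is the hypothesis.

Let $k>W$ and $\mathcal C=\{f:\kappa(f)\le(C')^{k-1}\}$. If the $k$ constraints have a solution in $\mathcal C$, we are done. Otherwise, Lemma 2 shows that any $k-1$ of them hold with equality for some member of $\mathcal C$.

Since $k-1\ge2$, two constraints at the same state must have the same bound. The bounds therefore define a function on the constrained states. Its restriction to any $W$ or fewer states has an interpolant in $\mathcal C$. By Theorem 5, the whole function has an interpolant of curvature at most $(C')^k$. This completes the induction.

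Now keep only the tightest upper and lower constraint at each state. Any $k^\#$ states carry at most $2k^\#$ constraints, where $k^\#$ is given by Theorem 6. That theorem yields the proposition with $C_m=C''(C')^{2k^\#}$. ∎

**Proof (Theorem 3).** (a) Each one-sided inequality in (2) is violated by at most $H$ reports. Since $N>WH$, any $W$ of these inequalities are satisfied by a single report. Proposition 1 gives a solution of curvature at most $C_m$ on every finite set of states.

Choose increasing finite sets that contain $0,e_1,\dots,e_m$ and have dense union. The constraints at these $m+1$ states, together with the curvature bound, bound the solutions and their gradients at the origin. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$. The limit has curvature at most $C_m$ and satisfies (2) everywhere, because the order statistics are continuous. The same compactness argument shows that the least curvature is attained.

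(b) *The states.* Fix $0<q\le1/3$, and put $a_l=q^{2l-1}$, $\eta_l=q^{2l}$, and $h=a_m\eta_m$. For $\omega\in\{\pm1\}^{m-1}$, define
$$c_\omega=\sum_{l<m}\omega_l\eta_l\,e_m,\qquad n_\omega=\sum_{l<m}\frac{\omega_l}{a_l}\,e_l.$$
The *triple* of $\omega$ consists of two outer states $c_\omega\pm\eta_me_m$, with target value 0, and a middle state $c_\omega+hn_\omega$, with target value $h$. There are $W$ states in total, and $\|hn_\omega\|\le\eta_m$.

*Meeting all targets requires large curvature.* Let $f$ meet all targets and have curvature $\kappa$. The two outer states give $|f(c_\omega)|\le\kappa\eta_m^2/2$. A Taylor expansion at $c_\omega$, evaluated at the middle state, then gives
$$n_\omega^T\nabla f(c_\omega)\ge1-\kappa\eta_m^2/h=1-\kappa q.$$
Flipping $\omega_l$ moves $c_\omega$ by $2\eta_l$. Hence the average over $\omega$ of $\omega_l\partial_lf(c_\omega)/a_l$ is at most $\kappa\eta_l/a_l=\kappa q$. Averaging the display gives $(m-1)\kappa q\ge1-\kappa q$, so
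$$\kappa\ge\frac1{mq}.\tag{6}$$

*Meeting all but one target requires little curvature.* Fix a smooth function $\chi$ that equals 1 on the ball of radius $1/2$ and vanishes outside the unit ball. For $1\le l\le m$, put $\chi_l^\nu(s)=\chi((s-c_\nu)/\eta_{l-1})$.

If $I_l(\nu,\omega)=1$, the triple of $\omega$ lies within $2\sum_{j\ge l}\eta_j\le\eta_{l-1}/4$ of $c_\nu$. If the first difference occurs at $k<l$, its distance from $c_\nu$ is at least $2\eta_k-\eta_k/4>\eta_{l-1}$. Thus $\chi_l^\nu=I_l(\nu,\omega)$ on the triple of $\omega$. Define
$$f_\nu(s)=-\sum_{l<m}\nu_l2^{l-1}a_l\,s_l\,\chi_l^\nu(s),$$
$$f_\nu^\pm(s)=f_\nu(s)+2^{m-1}a_m\big(\eta_m\pm(s-c_\nu)_m\big)\chi_m^\nu(s).$$

The function $f_\nu$ vanishes at all outer states. By (4), it equals $h$ at the middle state of every $\omega\ne\nu$. At the middle state of $\nu$ it equals $(1-2^{m-1})h$. So it misses only that target.

The extra term in $f_\nu^\pm$ corrects this value, and it vanishes at $c_\nu\mp\eta_me_m$ and on all other triples. So $f_\nu^\pm$ misses only the target at $c_\nu\pm\eta_me_m$.

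By scaling, the term containing $\chi_l^\nu$ has curvature $O(2^la_l/\eta_{l-1})=O(2^lq)$, with a constant depending only on $\chi$. Hence all $W$ functions have curvature at most 1 when $q$ is small.

*The reports.* Split the agents into $W$ groups of size at most $H$, and give each group a different one of these functions. At each of the $W$ states, all agents outside one group report the target. Condition (2) therefore forces every target, and (6) exceeds $C$ for small $q$. ∎

## Appendix B. Finiteness Principles

A *selection* of a set-valued map $F$ is a map $\sigma$ with $\sigma(x)\in F(x)$ for all $x$.

**Theorem 4** (Fefferman and Shvartsman, 2018). For each $d$ there is a constant $L_d$ with the following property. Let $F$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If $F$ has a 1-Lipschitz selection on every subset of at most $2^d$ points, then it has an $L_d$-Lipschitz selection on the whole space.

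**Theorem 5** (Shvartsman; see Brudnyi and Shvartsman, 2001). For each $m$ there is a constant $C'$ with the following property. Let $E\subset\mathbb R^m$ be finite, and let $b:E\to\mathbb R$. If every restriction of $b$ to at most $3\cdot2^{m-1}$ points extends to $\mathbb R^m$ with curvature at most 1, then $b$ extends with curvature at most $C'$.

**Theorem 6** (Fefferman et al., 2016). For each $m$ there are constants $k^\#$ and $C''$ with the following property. Let $E\subset\mathbb R^m$ be finite, and let $I(s)\subseteq\mathbb R$ be an interval for each $s\in E$. Suppose that on every subset of at most $k^\#$ points, the conditions $f(s)\in I(s)$ are met by some $f:\mathbb R^m\to\mathbb R$ with $\kappa(f)\le1$. Then they are met on all of $E$ by some $f$ with $\kappa(f)\le C''$.

Theorems 5 and 6 are usually stated for the full $C^{1,1}$ norm, which also bounds $f$ and $\nabla f$. For finite $E$, the forms above follow by scaling. Replace $E$ by $\varepsilon E$, multiply the data by $\varepsilon^2$, and replace each of the finitely many partial solutions by $\varepsilon^2f(\cdot/\varepsilon)$. Curvature is unchanged, while the values and gradients at the origin tend to zero. For small $\varepsilon$, multiplication by a fixed cutoff therefore gives partial solutions whose full norm is bounded in terms of $m$. Apply the published theorem and undo the scaling.
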